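\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\numberwithin{equation}{section}

\newcommand{\vphi}{\varphi}
\newcommand{\lb}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\oo}{\infty}
\newcommand{\sm}{\setminus}
\newcommand{\incl}{\subseteq}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\EVP}{\mathrm{EVP}}
\newcommand{\EVPam}{\mathrm{EVPam}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathrel{\mathcal{R}}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[LIMITS OF METRIC REDUCTIONS]
{LIMITS OF METRIC REDUCTIONS FOR \\ THE ALMOST METRIC EKELAND PRINCIPLE}
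\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Turinici [arXiv:1005.1403] conjectured that Ekeland's variational principle
implies its almost metric version. For the statements quantified over all sets
this is known to be true. We show that, if ZF is consistent, then ZF with
countable choice cannot derive the almost metric principle on a set $M$ from the
metric principle on all finite powers of $M$ and their quotients. The witness $M$
may be a set of reals; in another model, real parameters may be added to the
powers. In contrast, the set of all finite sequences in $M$ always suffices, and
$M$ itself suffices for lsc functions and complete, uniformly symmetric almost
metrics.
\end{abstract}

\maketitle

\section{Introduction}

Fix a nonempty set $M$. An {\it almost metric} on $M$ is a map
$e:M\times M\to R_+:=[0,\oo[$ that obeys the triangle inequality and vanishes
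exactly on the diagonal; it is a metric when it is also symmetric. A sequence
$(x_n)$ is {\it $e$-Cauchy} if $\sup_{q\ge p}e(x_p,x_q)\to 0$ as $p\to\oo$, and it
{\it $e$-converges} to $x$ if $e(x_n,x)\to 0$. Consider a function
$\vphi:M\to R\cup\{\oo\}$ such that
\begin{itemize}
\item[(a01)] $\vphi$ is inf-proper: it is bounded below and
$\Dom(\vphi):=\{\vphi<\oo\}\ne\emptyset$.
\end{itemize}
The pair $(e,\vphi)$ orders $\Dom(\vphi)$ by
\begin{itemize}
\item[(a02)] $x\le y$ iff $e(x,y)\le\vphi(x)-\vphi(y)$,
\end{itemize}
and the variational conclusion we are concerned with is
\begin{equation}\label{101}
\mbox{for each $u\in\Dom(\vphi)$ there is a maximal $v\in\Dom(\vphi)$ with $u\le v$.}
\end{equation}
Two hypotheses are used to reach it, the first being the stronger:
\begin{itemize}
\item[(a03)] $e$ is complete and $\vphi$ is lsc: $e$-Cauchy sequences
$e$-converge, and $\vphi(x)\le\liminf_n\vphi(x_n)$ whenever $e(x_n,x)\to0$;
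\item[(a04)] $(e,\vphi)$ is descending complete: each $e$-Cauchy sequence $(x_n)$ in
$\Dom(\vphi)$ with $(\vphi(x_n))$ descending has an $e$-limit $x$ with
$\vphi(x)\le\lim_n\vphi(x_n)$.
\end{itemize}
Let $\EVP(M)$ say that (\ref{101}) holds for all metrics $e$ on $M$ and all
$\vphi$ with (a01)+(a03). This is Ekeland's principle \cite{ekeland} on the set
$M$. Let $\EVPam(M)$ say that (\ref{101}) holds for all almost metrics $e$ on $M$
and all $\vphi$ with (a01)+(a04). This is Theorem 3 of Turinici \cite{tur-am} on
the set $M$. We write EVP and EVPam for the assertions about all sets.

In \cite{tur-am}, EVPam is shown to be equivalent to an almost metric form of
Zhong's principle \cite{zhong} and to two equilibrium statements. Each of these
reductions changes the distance or the function and keeps the set $M$. The same
is true of the reduction of Zhong's principle to EVP in \cite{tur-2005}. One link
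is left as a conjecture at the end of \cite[Section 2]{tur-am}, namely
EVP $\Longrightarrow$ EVPam.

Both principles are theorems of ZFC, so the question has to be read in a weaker
theory. In ZF it has a positive answer, because both are equivalent to the
principle of dependent choices (DC); see Brunner \cite{brunner}, Dodu and Morillon
\cite{dodu} and Turinici \cite{tur-2011}. That route applies EVP to a tree of
finite sequences, a much larger object than $M$. It does not tell whether EVPam
can be added to the chain of \cite{tur-am} by a reduction of the same kind, or by
one that works on $M\times R$, on $M\times M$, or on a quotient of these.

We first state what can be done. Let $\Seq(M)$ and $\Fin(M)$ be the sets of
finite sequences in $M$ and of finite subsets of $M$. Call $e$ {\it uniformly
symmetric} when
\begin{itemize}
\item[(a05)] for each $\varepsilon>0$ there is $\delta>0$ such that
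$e(x,y)\le\delta$ implies $e(y,x)\le\varepsilon$.
\end{itemize}

\begin{theorem}\label{t1}
The following are provable in ZF.

{\bf i)} If $\Seq(M)$ or $\Fin(M)$ injects into $X$, then $\EVP(X)$ implies
$\EVPam(M)$.

{\bf ii)} If $\EVP(M)$ holds, then (\ref{101}) holds for every uniformly symmetric
almost metric $e$ on $M$ and every $\vphi$ with (a01)+(a03).
\end{theorem}

Part {\bf i)} is the known tree argument, with the underlying sets made explicit.
Our main result shows that {\bf i)} fails for tuples of bounded length, and that
{\bf ii)} fails if (a05) is weakened to its pointwise form. Say that a nonempty
set $X$ has {\it finite arity} over $M$ when
\begin{itemize}
\item[(a06)] $X$ is the image of $M^k\times\alpha$ under some map, for some integer
$k\ge1$ and some ordinal $\alpha$.
\end{itemize}
This property passes to nonempty subsets, quotients and finite products. Let
$\AC_\lb$ be the axiom of choice for families indexed by $\lb$; thus $\AC_\om$ is
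countable choice.

\begin{theorem}\label{t2}
Let $V$ be a countable transitive model of ZFC+GCH, and $\lb$ an infinite regular
cardinal of $V$. There are a generic extension $V[G]$ with the same cardinals, a
transitive model $\cN$ of ZF with $V\incl\cN\incl V[G]$, and a set
$M\incl\cP(\lb)$ in $\cN$, such that the following hold in $\cN$.

{\bf i)} $\AC_\lb$ is true.

{\bf ii)} There are a complete almost metric $e$ on $M$ and a function
$\vphi:M\to\,]0,1]$, with $|\vphi(x)-\vphi(y)|\le e(x,y)$ for all $x,y$, such that
the order (a02) has no maximal point. Hence $\EVPam(M)$ is false. Moreover, each
of $e(x_n,x)\to0$ and $e(x,x_n)\to0$ implies $x_n=x$ for large $n$.

{\bf iii)} $\EVP(X)$ is true for every set $X$ of finite arity over $M$.

{\bf iv)} If $\lb>\om$, then $R$ is well-orderable, and on the sets $X$ of
{\bf iii)} the conclusion (\ref{101}) holds for all metrics and functions with
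(a01)+(a04).
\end{theorem}

Taking $\lb=\om$ and $\lb=\om_1$, we get in the usual way:

\begin{corollary}\label{c1}
If ZF is consistent, then so is ZF+$\AC_\om$ together with either one of the
following statements.

{\bf i)} For some $M\incl R$, $\EVPam(M)$ fails and $\EVP(M^k)$ holds for all $k\ge1$.

{\bf ii)} For some set $M$, $\EVPam(M)$ fails and $\EVP(M^k\times R)$ holds for all
$k\ge1$.
\end{corollary}

So a derivation of EVPam from EVP in ZF+$\AC_\om$ cannot confine itself to spaces
built from boundedly many points of $M$ and finitely many real numbers. This is
so whatever metrics and functions it uses, and even if the bound depends on the
data. The obstruction is asymmetry alone. Indeed, the example satisfies the
stronger hypothesis (a03), while for $\lb>\om$ the symmetric principle holds even
under the weaker hypothesis (a04).

Theorem \ref{t2} is sharp in four respects. The bound on the arity cannot be
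dropped, by Theorem \ref{t1}, {\bf i)}. The example satisfies Busemann's condition
[$e(x_n,x)\to0$ iff $e(x,x_n)\to0$], but by Theorem \ref{t1}, {\bf ii)} no example
as in {\bf ii)}+{\bf iii)} can be uniformly symmetric. (These two conditions are
compared in \cite{saglam}, where the sequential form of (a05) is called
convergence-symmetry.) One set cannot serve in both parts of Corollary \ref{c1},
since $\Seq(M)$ injects into $R$ when $M\incl R$. Finally, $\AC_\lb$ cannot be
obtained for all $\lb$ at once, since this would imply DC by a theorem of Jensen
\cite[Ch 8]{jech-ac}.

The idea of comparing choice principles on a fixed set is taken from Andretta and
Notaro \cite{andretta}, who separated DC from countable choice in this way. Our
model is a variant of Jensen's model of $\AC_\om+\neg\DC$; see
\cite[Ch 8]{jech-ac}, \cite{fgk} and, for the general method of getting countable
choice from a group action, Zapletal \cite{zapletal}. Jensen's model is built on a
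tree without branches, and the natural metric of such a tree already violates EVP.
We replace the tree by a homogeneous order in the sense of J\'onsson
\cite{jonsson}. The new step is that complete metrics on sets of finite arity then
remain complete in $V[G]$, whereas the almost metric $e$ does not.

Theorem \ref{t1} is proved in Section 2. The order is built in Section 3 and the
model in Section 4. Section 5 completes the proof of Theorem \ref{t2}, and
Section 6 applies it to Zhong's principle, equilibrium points and Baire's theorem.

\section{Metric reductions}

In this section we work in ZF. For $u\in\Dom(\vphi)$ put
$U=\{x\in\Dom(\vphi): u\le x\}$.
\smallskip

{\bf (A)} The first lemma isolates the halving argument behind the
Brezis-Browder principle \cite{brezis}.

\begin{lemma}\label{le1}
Assume (a01)+(a04), and suppose that $U$ contains no maximal point. For $x,y\in U$
put $m(x)=\inf\{\vphi(z): x\le z\}$, and let $x\cR y$ mean that $x<y$ and
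$2\vphi(y)\le\vphi(x)+m(x)$. Then each $x\in U$ has an $\cR$-successor, but there
is no infinite $\cR$-chain.
\end{lemma}

\begin{proof}
Since $x$ is not maximal, $m(x)<\vphi(x)$; this gives a successor. Suppose that
$x_n\cR x_{n+1}$ for all $n$. Then $\vphi(x_n)$ descends to some real $L$, and
$(x_n)$ is $e$-Cauchy by (a02). Let $v$ be an $e$-limit with $\vphi(v)\le L$.
Letting $p\to\oo$ in $e(x_n,v)\le\vphi(x_n)-\vphi(x_p)+e(x_p,v)$ gives $x_n\le v$
for all $n$. Hence $v\in U$, and there is $w>v$. Now
$$
L\ge\vphi(v)>\vphi(w)\ge m(x_n)\ge2\vphi(x_{n+1})-\vphi(x_n),
$$
and the right side tends to $L$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, {\bf i)}]
Suppose that $\EVPam(M)$ fails, and take $u$ and $\cR$ as in Lemma \ref{le1}. Let
$\cT$ be the set of finite $\cR$-chains starting at $u$. A chain is strictly
ascending, so it is determined by its range. Under either hypothesis we may
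therefore regard $\cT$ as a subset of $X$.

For distinct $s,t\in\cT$ put $d(s,t)=2^{-n}$, where $n$ is the length of their
longest common initial segment. Put $d=1$ on all other pairs of distinct points of
$X$. This defines an ultrametric in which every point is isolated. A Cauchy
sequence that is not eventually constant lies eventually in $\cT$, and for each
$n$ its terms eventually have length at least $n$ and share their first $n$
entries. These entries would form an infinite $\cR$-chain. So $d$ is complete.

Let $\psi(s)=2^{1-|s|}$ on $\cT$, where $|s|$ is the length, and $\psi=\oo$
elsewhere. This function is inf-proper and lsc. Each $s\in\cT$ has a one-step
extension $t\in\cT$, and $d(s,t)=\psi(s)-\psi(t)$. Thus $\EVP(X)$ fails.
\end{proof}

{\bf (B)} Under (a05) a complete metric on $M$ is at hand, but it need not be
bounded by a multiple of $e$. We compensate by changing the function.

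\begin{proof}[Proof of Theorem \ref{t1}, {\bf ii)}]
Put $d(x,y)=\min\{1,\max\{e(x,y),e(y,x)\}\}$. By (a05), this metric has the same
Cauchy sequences and the same limits as $e$. So $d$ is complete, $\vphi$ is lsc,
and $e$ is continuous in each variable. Fix $u\in\Dom(\vphi)$; the set $U$ is
sequentially closed. On $U$ define
\begin{itemize}
\item[(b01)] $x\prec y$ iff $e(x,y)<2(\vphi(x)-\vphi(y))$;
\item[(b02)] $\gamma(x)=\sup\big(\{0\}\cup\{\vphi(x)-\vphi(y): y\in U,\ x\prec y\}\big)$.
\end{itemize}
The function $\gamma$ is finite by (a01). It is lsc on $U$: if $x_n\to x$ and
$x\prec y$, then $x_n\prec y$ for large $n$, so
$\liminf_n\gamma(x_n)\ge\vphi(x)-\vphi(y)$. Since $\prec$ is transitive,
\begin{equation}\label{201}
x\prec y\ \Longrightarrow\ \gamma(y)\le\gamma(x)-(\vphi(x)-\vphi(y)).
\end{equation}
Also, $x<y$ implies $x\prec y$. Hence every zero of $\gamma$ is maximal for (a02),
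and it is enough to find one.

For $t\ge0$ let $W(t)=\sup(\{0\}\cup\{d(x,y): e(x,y)<2t\})$. This function is
nondecreasing and left continuous, and $W(0+)=W(0)=0$ by (a05). Therefore the
function $\psi$, equal to $2W\circ\gamma$ on $U$ and to $\oo$ elsewhere, is
inf-proper and lsc.

Let $x\in U$ and $\gamma(x)>0$. Each $y$ with $x\prec y$ satisfies
$0<e(x,y)<2\gamma(x)$, hence $0<d(x,y)\le W(\gamma(x))$. By (\ref{201}) there are
such points $y$ with $\gamma(y)$ arbitrarily small. Take one with
$2W(\gamma(y))\le W(\gamma(x))$. Then $d(x,y)\le\psi(x)-\psi(y)$, so $x$ is not
maximal for the pair $(d,\psi)$. The maximal point that $\EVP(M)$ provides for
this pair is thus a zero of $\gamma$.
\end{proof}

\section{Graded orders}

{\bf (A)} A {\it graded order} is a partially ordered set with a {\it level} map
$\ell$ into $\om$ such that $x<y$ implies $\ell(x)<\ell(y)$. Embeddings are
required to preserve levels, and to preserve and reflect the order. From now on,
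ascending sequences are infinite and strictly ascending. To a nonempty graded
order we attach
\begin{itemize}
\item[(c01)] $\vphi(x)=2^{-\ell(x)}$; \quad $e(x,y)=\vphi(x)-\vphi(y)$ if $x\le y$,
and $e(x,y)=1$ otherwise.
\end{itemize}

\begin{lemma}[ZF]\label{le2}
If a nonempty graded order has no maximal point and no ascending sequence, then
(c01) has all the properties listed in Theorem \ref{t2}, {\bf ii)}.
\end{lemma}

\begin{proof}
The inequality $e(x,z)\le e(x,y)+e(y,z)$ is an equality if $x\le y\le z$; in all
other cases its right side is at least $1$. So $e$ is an almost metric. Clearly
$|\vphi(x)-\vphi(y)|\le e(x,y)$, and (a02) is the given order. For $x\ne y$ we have
$e(x,y)\ge\frac12\max\{\vphi(x),\vphi(y)\}$, which gives the claim on convergent
sequences. An $e$-Cauchy sequence satisfies $x_n\le x_{n+1}$ for large $n$. As it
has no ascending subsequence, it is eventually constant.
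\end{proof}

This already locates EVPam on a fixed set. Let $\DC(M)$ say that every relation on
$M$ in which each point has a successor admits an infinite chain.

\begin{proposition}\label{p1}
In ZF, $\DC(M)$ implies $\EVPam(M)$. In ZF+$\AC_\om$, $\EVPam(M\times\om)$ implies
$\DC(M)$.
\end{proposition}

\begin{proof}
The first claim follows from Lemma \ref{le1}, after declaring $u$ to be the
successor of every point outside $U$. For the second, take a relation on $M$ in
which each point has a successor. Let $(x,n)<(y,p)$ mean that $n<p$ and that some
chain leads from $x$ to $y$ in $p-n$ steps. This is a graded order on $M\times\om$
with no maximal point. By Lemma \ref{le2} it has an ascending sequence. Use
$\AC_\om$ to select chains joining the consecutive terms, and concatenate them.
\end{proof}

{\bf (B)} In the rest of this section we work in ZFC+GCH, with $\lb$ an infinite
regular cardinal. A set is {\it small} if it has at most $\lb$ elements.

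\begin{lemma}\label{le3}
Let $C$ be a graded order. For $i\in J$, let $E_i=B_i\cup F_i$ be a graded order
extending a suborder $B_i$ of $C$, where the sets $F_i$ are disjoint from $C$ and
from each other. Then $C\cup\bigcup_iF_i$ carries a graded order that extends $C$
and every $E_i$, and satisfies
\begin{equation}\label{301}
x\in F_i,\ y\in F_j,\ i\ne j,\ x<y\ \Longrightarrow\ x<p<y\ \mbox{ for some }p\in B_i.
\end{equation}
\end{lemma}

\begin{proof}
Take the transitive closure of the union of the given strict orders. Levels
increase along each step, so this is a graded order.

Consider a shortest path of steps from $x$ to $y$. None of its interior points
lies in an $F_i$, because the two adjacent steps would both belong to $E_i$ and
could be merged. A step between two points of $C$ is a step of $C$. It follows
that the order of $C$ is unchanged.

Now let $x,y\in E_i$. A step with an endpoint in $F_i$ belongs to $E_i$, so a path
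of one step is a step of $E_i$. On a longer path, the first and last points that
lie in $C$ both belong to $B_i$, and they are equal or related in $C$. Hence $x<y$
in $E_i$. Finally, for (\ref{301}) take the first point of the path outside $F_i$.
\end{proof}

Following J\'onsson \cite{jonsson}, we fix a graded order $P$ of size $\lb^+$ with
\begin{itemize}
\item[(c02)] each small graded order extending a subset $B$ of $P$ embeds into $P$
by a map that fixes $B$ pointwise;
\item[(c03)] each isomorphism between small subsets of $P$ extends to an
automorphism of $P$.
\end{itemize}
To obtain it, build an increasing continuous chain $(P_\xi;\xi<\lb^+)$ from
$P_0=\emptyset$. To pass to $P_{\xi+1}$, use Lemma \ref{le3} to attach one copy of
each type of small extension of each small subset of $P_\xi$. There are at most
$2^\lb=\lb^+$ of these. Every small subset of the union $P$ lies in some $P_\xi$,
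which gives (c02). A back-and-forth of length $\lb^+$ then gives (c03). By (c02),
$P$ has no maximal point, and each of its levels has $\lb^+$ elements.

Let $\fix(B)$ denote the group of automorphisms of $P$ that fix $B$ pointwise.

\begin{lemma}\label{le4}
Let $C\incl P$ and $J$ be small. For $i\in J$ let $B_i,F_i$ be disjoint subsets of
$C$. Then there are $\pi_i\in\fix(B_i)$ such that the sets $\pi_iF_i$ are disjoint
from $C$ and from each other, and satisfy (\ref{301}) in place of the $F_i$.
\end{lemma}

\begin{proof}
For each $i$ take an abstract copy of $B_i\cup F_i$ over $B_i$. Amalgamate these
copies with $C$ by Lemma \ref{le3}, and embed the result into $P$ over $C$ by
(c02). Then extend the isomorphism from $B_i\cup F_i$ to its copy by (c03).
\end{proof}

{\bf (C)} Let $\cI$ be the family of small subsets of $P$ that contain no ascending
sequence. It is closed under subsets, finite unions and automorphisms. It contains
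every small set on which the level is bounded.

\begin{proposition}\label{p2}
Let $S\in\cI$, and let $J$ be small. For $j\in J$, let $B_j\supseteq S$ be a small
subset of $P$ and let $F_j\in\cI$ be disjoint from $B_j$. Assume that
\begin{itemize}
\item[(c04)] no point of $F_j$ lies below a point of $B_j\sm S$.
\end{itemize}
Then there are $\pi_{j,\xi}\in\fix(B_j)$, for $j\in J$ and $\xi<\lb$, such that the
sets $\pi_{j,\xi}F_j$ are pairwise disjoint and
$$
T:=S\cup\bigcup\{\pi_{j,\xi}F_j: j\in J,\ \xi<\lb\}\in\cI .
$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{le4} with the index set $J\times\lb$. The set $T$ is small.
Suppose that it contains an ascending sequence $(x_n)$. The set $S$ and each copy
$\pi_{j,\xi}F_j$ belong to $\cI$, so each contains only finitely many terms. We
may thus assume that the terms lie in distinct copies, say
$x_n\in\pi_{j_n,\xi_n}F_{j_n}$. By (\ref{301}) there are $p_n\in B_{j_n}$ with
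$x_n<p_n<x_{n+1}$. Since $\pi_{j_n,\xi_n}$ fixes $p_n$, condition (c04) gives
$p_n\in S$. So $(p_n)$ is an ascending sequence in $S$, a contradiction.
\end{proof}

\section{The symmetric model}

{\bf (A)} Let $V$ and $\lb$ be as in Theorem \ref{t2}, and construct $P$ and $\cI$
in $V$. We use the standard theory of forcing and symmetric extensions, as in
\cite[Ch 14 and 15]{jech-st}. The conditions are the partial functions
$q:P\times\lb\to2$ of size less than $\lb$, ordered by extension. Write $[q]$ for
the projection of the domain of $q$ to $P$, and $q|B$ for the restriction of $q$ to
$B\times\lb$.

Let $G$ be generic over $V$. The forcing has the $\lb^+$-chain condition and is
closed under unions of chains of length less than $\lb$. So it preserves
cardinals, and
\begin{itemize}
\item[(d01)] each subset of $V$ that has size at most $\lb$ in $V[G]$ is contained
in a small set of $V$;
\item[(d02)] if $\lb>\om$, each $\om$-sequence of elements of $V$ in $V[G]$ belongs
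to $V$.
\end{itemize}

An automorphism $\pi$ of $P$ acts on conditions by $(\pi q)(\pi x,\xi)=q(x,\xi)$,
and hence on names. The symmetry lemma says that $q$ forces
$\theta(\tau_1,\dots,\tau_n)$ iff $\pi q$ forces
$\theta(\pi\tau_1,\dots,\pi\tau_n)$. A set $B$ {\it supports} a name if $\fix(B)$
fixes that name. The groups $\fix(S)$, $S\in\cI$, generate a normal filter. Call a
name {\it symmetric} if it and, hereditarily, all names occurring in it have
supports in $\cI$. The values of the symmetric names form a transitive model $\cN$
of ZF with $V\incl\cN\incl V[G]$.

For $x\in P$ put $g_x=\{\xi<\lb: q(x,\xi)=1\mbox{ for some }q\in G\}$. These sets
are distinct, and their canonical names satisfy $\pi\dot g_x=\dot g_{\pi x}$. Put
\begin{itemize}
\item[(d03)] $M=\{g_x:x\in P\}$, with $g_x<g_y$ iff $x<y$, and $\ell(g_x)=\ell(x)$.
\end{itemize}
The canonical name of this graded order is fixed by all automorphisms, so it lies
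in $\cN$. For $T\in\cI$, the map $x\mapsto g_x$ on $T$ has a name supported by $T$,
so it lies in $\cN$ too.

\begin{lemma}\label{le5}
Let $B$ and $F$ be disjoint small subsets of $P$ in $V$, and $\theta$ a formula.

{\bf i)} If $B$ supports $\tau_1,\dots,\tau_n$ and $q$ forces
$\theta(\tau_1,\dots,\tau_n)$, then so does $q|B$.

{\bf ii)} Let $(\pi_\xi;\xi<\lb)\in V$ be a family in $\fix(B)$ for which the sets
$\pi_\xi F$ are pairwise disjoint. If $B\cup F$ supports $\tau_1,\dots,\tau_n$ and
$\theta(\tau_1^G,\dots,\tau_n^G)$ holds in $V[G]$, then
$\theta((\pi_\xi\tau_1)^G,\dots,(\pi_\xi\tau_n)^G)$ holds in $V[G]$ for some $\xi$.
\end{lemma}

\begin{proof}
{\bf i)} Otherwise some $r\supseteq q|B$ forces the negation. By Lemma \ref{le4}
there is $\pi\in\fix(B)$ that moves $[r]\sm B$ off $[q]$. Then $\pi r$ also forces
the negation, and it is compatible with $q$. This is impossible.

{\bf ii)} Take $q\in G$ forcing $\theta(\tau_1,\dots,\tau_n)$. By {\bf i)} we may
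assume that $[q]\incl B\cup F$. If $r\supseteq q$, then $[r]$ has fewer than $\lb$
elements, so it misses some $\pi_\xi F$. For this $\xi$, the union $r\cup\pi_\xi q$
is a condition. By density, $\pi_\xi q\in G$ for some $\xi$, and the symmetry lemma
applies.
\end{proof}

{\bf (B)} We can now verify the first two parts of the main result.

\begin{proof}[Proof of Theorem \ref{t2}, {\bf i)} and {\bf ii)}]
{\bf i)} Let $(A_i;i<\lb)\in\cN$ be a family of nonempty sets, with a symmetric
name supported by $S\in\cI$. In $V[G]$ choose, for each $i$, a symmetric name for an
element of $A_i$. By (d01), there is in $V$ a family $(\tau_j;j<\lb)$ of symmetric
names such that each $A_i$ contains some $\tau_j^G$. In $V$, choose $F_j\in\cI$
disjoint from $S$ so that $S\cup F_j$ supports $\tau_j$.

Apply Proposition \ref{p2} with $B_j=S$; condition (c04) is then vacuous. By Lemma
\ref{le5}, {\bf ii)}, each $A_i$ contains some $(\pi_{j,\xi}\tau_j)^G$. All the
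names $\pi_{j,\xi}\tau_j$ are supported by the one set $T\in\cI$, so the map
$(j,\xi)\mapsto(\pi_{j,\xi}\tau_j)^G$ belongs to $\cN$. In $\cN$, select from each
$A_i$ the value with the lexicographically least index.

{\bf ii)} The order (d03) has no maximal point. By Lemma \ref{le2}, it suffices to
show that it has no ascending sequence in $\cN$. Suppose that $\sigma^G$ is one,
where $\sigma$ is supported by $S\in\cI$. The reverse order on $S$ has a rank
function in $V$, so $S$ has no ascending sequence in $V[G]$ either. Hence
$\sigma^G(n)=g_x$ for some $n$ and some $x\notin S$.

Lemma \ref{le4} gives $\pi_\xi\in\fix(S)$, $\xi<\lb$, for which the points
$\pi_\xi x$ are distinct and different from $x$. By Lemma \ref{le5}, {\bf ii)},
$\sigma^G(n)=g_{\pi_\xi x}$ for some $\xi$. This is a contradiction.
\end{proof}

When $\lb=\om$ the forcing adds reals, and one more fact will be needed.

\begin{lemma}\label{le6}
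If $\lb=\om$, then in $\cN$ the set $\cP(\om)$ does not have finite arity over $M$.
\end{lemma}

\begin{proof}
Let $h\in\cN$ be a map from $M^k\times\alpha$ to $\cP(\om)$, with a name $\dot h$
supported by $S\in\cI$. In $V$ choose distinct points $z_n\in P\sm S$ of level $0$.
The set $c=\{n:0\in g_{z_n}\}$ has a canonical name $\dot c$, supported by
$\{z_n:n\in\om\}\in\cI$. So $c\in\cN$. We show that $c$ is not a value of $h$.

Suppose that some $q$ forces $\dot c=\dot h(\dot g_a,\check\beta)$, where
$a\in P^k$ and $g_a$ denotes the corresponding tuple in $M^k$. Let $B$ consist of
$S$ and the entries of $a$. Pick $n$ with $z_n\notin B\cup[q]$. For $i=0,1$, let
$q_i$ extend $q$ by the value $i$ at $(z_n,0)$. Then $q_1$ forces
$\check n\in\dot h(\dot g_a,\check\beta)$. By Lemma \ref{le5}, {\bf i)}, so does
$q_1|B=q|B$. But $q_0$ extends $q|B$ and forces the opposite.
\end{proof}

\section{Sets of finite arity}

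Throughout this section, $h\in\cN$ maps $M^k\times\alpha$ onto a set $X$.
\smallskip

{\bf (A)} A sequence in $X$ that belongs to $V[G]$ need not belong to $\cN$. We show
that, along a subsequence, each term can be replaced by a point that looks the same
from the preceding term, and that all the replacements can be taken from one
well-orderable set of $\cN$. This is where the bound $k$ is used.

\begin{proposition}\label{p3}
Let $f\in\cN$ be an ordinal valued function on $X\times X$. Every sequence in $X$
that belongs to $V[G]$ has a subsequence $(x_n)$ with the following property. There
is a set $D\incl X$, which belongs to $\cN$ and has size at most $\lb$ there, such
that for each $n$
\begin{equation}\label{501}
f(x_n,y_n)=f(x_n,x_{n+1})\quad\mbox{for some }y_n\in D.
\end{equation}
\end{proposition}

\begin{proof}
In $V[G]$, write the terms as $h(g_{a_n},\beta_n)$, with $a_n\in P^k$ and
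$\beta_n<\alpha$. Pass to a subsequence along which each of the $k$ sequences of
levels $(\ell(a_n(t)))_n$ is constant or tends to $\oo$. Let $m\in\om$ bound the
constant ones. Thinning once more, we may assume that
\begin{itemize}
\item[(e01)] an entry of $a_{n+1}$ of level greater than $m$ has greater level than
every entry of $a_n$.
\end{itemize}
Let $(x_n)$ be this subsequence. By (d01), there are small sets $C\incl P$ and
$Z\incl\alpha$ in $V$ that contain all entries of the $a_n$ and all the $\beta_n$,
respectively.

The next step takes place in $V$. Choose $S\in\cI$ that supports names for $h$ and
$f$ and contains $\{p\in C:\ell(p)\le m\}$. For each finite $F\incl C\sm S$ put
$$
B_F=S\cup\{p\in C:\ \ell(p)<\ell(x)\mbox{ for all }x\in F\}.
$$
The set $F$ is disjoint from $B_F$, and (c04) holds because levels increase along
the order. Proposition \ref{p2}, applied to the small family of all pairs
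$(B_F,F)$, yields automorphisms $\pi_{F,\xi}\in\fix(B_F)$ and a set $T\in\cI$. Put
$$
D=\{h(g_a,\beta): a\in T^k,\ \beta\in Z\}.
$$
This is the image of the small set $T^k\times Z\in V$ under a map of $\cN$. So $D$
belongs to $\cN$ and has size at most $\lb$ there.

Fix $n$, and let $F$ be the set of entries of $a_{n+1}$ outside $S$. These have
level greater than $m$. By (e01), all entries of $a_n$ lie in $B_F$. With
$\nu=f(x_n,x_{n+1})$, consider the true statement
$$
f\big(h(g_{a_n},\beta_n),\,h(g_{a_{n+1}},\beta_{n+1})\big)=\nu .
$$
Its parameters have names supported by $B_F\cup F$, and all of these, except the
name of $g_{a_{n+1}}$, are supported by $B_F$. By Lemma \ref{le5}, {\bf ii)}, the
statement remains true when $a_{n+1}$ is replaced by $a'=\pi_{F,\xi}a_{n+1}$, for
some $\xi$. Since $a'\in T^k$, the point $y_n=h(g_{a'},\beta_{n+1})$ is as required.
\end{proof}

{\bf (B)} For a symmetric distance, the replacements stay close to each other.

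\begin{theorem}\label{t3}
Let $d\in\cN$ be a metric on a set $X$ of finite arity over $M$. If $d$ is complete
in $\cN$, then it is complete in $V[G]$.
\end{theorem}

\begin{proof}
For $x\ne y$ let $f(x,y)$ be the least $i\in\om$ with $2^{-i}\le d(x,y)$, and put
$f(x,x)=\om$. If $f(x,y)=f(x,z)$ and $d(x,z)<1$, then $d(x,y)\le2d(x,z)$.

Take a Cauchy sequence in $V[G]$, and let $(x_n)$, $D$ and $(y_n)$ be given by
Proposition \ref{p3}. By (\ref{501}), $d(x_n,y_n)\le2d(x_n,x_{n+1})$ for large $n$,
so $d(x_n,y_n)\to0$. By symmetry,
\begin{equation}\label{502}
d(y_p,y_q)\le d(x_p,y_p)+d(x_p,x_q)+d(x_q,y_q).
\end{equation}
Thus $(y_n)$ is Cauchy. Any limit of $(y_n)$ is a limit of $(x_n)$, and hence of the
original sequence. It remains to find such a limit.

{\it I)} Let $\lb>\om$. Enumerate $D$ by ordinals in $\cN$. By (d02), the sequence
of indices of the $y_n$ belongs to $V$. So $(y_n)\in\cN$, and it converges.

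{\it II)} Let $\lb=\om$. In $\cN$, the closure $Y$ of $D$ is a complete separable
metric space. By the Cantor-Bendixson theorem, for which $\AC_\om$ suffices, either
$Y$ is countable or $\cP(\om)$ injects into $Y$. The second case is excluded by
Lemma \ref{le6}. So $Y=\{w_i:i\in\om\}$, with the enumeration in $\cN$.

The completeness of $Y$ says that for every $(i_n)\in\om^\om$, if $(w_{i_n})$ is
Cauchy then it converges to some $w_j$. This is a $\Pi^1_1$ statement about the real
that codes the relation $d(w_i,w_j)<r$, with $r$ rational. It is true in $\cN$. By
Mostowski's theorem, $\Pi^1_1$ statements are absolute for transitive models of ZF
\cite[Ch 25]{jech-st}. So $Y$ is complete in $V[G]$, and $(y_n)$ converges.
\end{proof}

For an almost metric, the first term on the right of (\ref{502}) would be
$e(y_p,x_p)$, which (\ref{501}) does not control. In fact (c01) is not complete in
$V[G]$: there $M$ has ascending sequences, and these are Cauchy and have no limit.

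\begin{proof}[Proof of Theorem \ref{t2}, {\bf iii)} and {\bf iv)}]
{\bf iii)} In $\cN$, let $d$ be a complete metric on $X$, let $\psi$ be inf-proper
and lsc, and let $u\in\Dom(\psi)$. Since $\AC_\om$ holds in $\cN$, for each $x\in X$
and each rational $r<\psi(x)$ there is a rational $\delta>0$ such that $\psi>r$ on
the ball of radius $\delta$ about $x$. This statement remains true in $V[G]$, so
$\psi$ is lsc there. By Theorem \ref{t3}, $d$ is complete there.

As $V[G]$ satisfies ZFC, Ekeland's principle gives a maximal point $v\ge u$. This
property of $v$ involves only $d$, $\psi$ and quantifiers over $X$. Hence it holds
in $\cN$.

{\bf iv)} By (d02), the three models have the same reals, and $\cN$ contains a
well-ordering of them. Let $d$ be a metric on $X$, and let $(d,\psi)$ satisfy
(a01)+(a04) in $\cN$. Let $f(x,y)$ be an ordinal code for the pair
$(d(x,y),\psi(y))$.

In $V[G]$, take a Cauchy sequence in $\Dom(\psi)$ along which $\psi$ descends.
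Proposition \ref{p3} gives a subsequence $(x_n)$ and points $y_n\in D$ with
$$
d(x_n,y_n)=d(x_n,x_{n+1}),\qquad \psi(y_n)=\psi(x_{n+1}).
$$
As in case {\it I)} above, $(y_n)$ is a Cauchy sequence that belongs to $\cN$, and
$\psi$ descends along it. So it has a limit $x$ with
$\psi(x)\le\lim_n\psi(y_n)=\lim_n\psi(x_n)$, and $x$ is also the limit of the
original sequence. Thus (a04) holds in $V[G]$. There \cite[Theorem 3]{tur-am} gives
(\ref{101}), which passes down to $\cN$ as before.
\end{proof}

\section{Applications (Zhong's principle, equilibria, Baire's theorem)}

In this section we argue about $\cN$, for any $\lb$ as in Theorem \ref{t2}. A
function $b:R_+\to\,]0,\oo[$ is {\it normal} if it is nonincreasing and
$\int_0^\oo b=\oo$.
\smallskip

{\bf (A)} The almost metric statements of \cite{tur-am} fail on $M$ for every
weight. Let $(e,\vphi)$ be given by (c01), let $b$ be normal, and let
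$\Gamma:M\to R_+$ be arbitrary. Put $\psi=2b(0)\vphi$; then $(e,\psi)$ satisfies
(a01)+(a03). For each $v\in M$ there is $x>v$, and
$$
b(\Gamma(v))\,e(v,x)\le b(0)(\vphi(v)-\vphi(x))<\psi(v)-\psi(x).
$$
So no point satisfies Zhong's inequality, even in its non-strict form.
Equivalently, the function $(v,x)\mapsto\psi(x)-\psi(v)+b(\Gamma(v))e(v,x)$ has no
equilibrium point, that is, no $v$ at which it is nonnegative for all $x$. Hence
Theorems 5 and 7 of \cite{tur-am} fail on $M$; and so do Theorems 4 and 6, as the
case $b=1$ shows.
\smallskip

{\bf (B)} On the other hand, several statements over complete metric spaces hold on
all sets of finite arity. Recall from Kada, Suzuki and Takahashi \cite{kst} that a
{\it $w$-distance} on $(X,d)$ is a map $p:X\times X\to R_+$ that obeys the triangle
inequality, is lsc in its second variable, and has this property: for each
$\varepsilon>0$ there is $\delta>0$ such that $p(z,x)\le\delta$ and
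$p(z,y)\le\delta$ imply $d(x,y)\le\varepsilon$.

\begin{corollary}\label{c2}
In $\cN$, let $d$ be a complete metric on a set $X$ of finite arity over $M$. Let
$\psi$ be inf-proper and lsc on $X$, and let $u\in\Dom(\psi)$. Then, in $\cN$:

{\bf i)} For each normal $b$ and each $a\in X$ there is $v$ with
$\psi(v)\le\psi(u)$ and $b(d(a,v))d(v,x)>\psi(v)-\psi(x)$ for all $x\ne v$.

{\bf ii)} For each $w$-distance $p$ there is $v$ with $\psi(v)\le\psi(u)$ and
$p(v,x)>\psi(v)-\psi(x)$ for all $x\ne v$.

{\bf iii)} Every sequence of dense open subsets of $X$ has dense intersection.
\end{corollary}

\begin{proof}
{\bf i)} Put $\Gamma=d(a,\cdot)$ and
$e'(x,y)=\int_{\Gamma(x)}^{\Gamma(x)+d(x,y)}b$. By \cite[Section 3]{tur-am}, this is
an almost metric, and
$$
b(\Gamma(x)+d(x,y))\,d(x,y)\le e'(x,y)\le b(\Gamma(x))\,d(x,y).
$$
The set $U=\{x:e'(u,x)\le\psi(u)-\psi(x)\}$ is sequentially closed, and it is
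bounded since $\int_0^\oo b=\oo$. So $cd\le e'$ on $U\times U$ for some $c>0$. Apply
$\EVP(X)$ to the metric $cd$ and to the function equal to $\psi$ on $U$ and to $\oo$
elsewhere. The resulting $v\in U$ is maximal for $(e',\psi)$, and the upper bound on
$e'$ gives the claim.

{\bf ii)} and {\bf iii)} In ZFC these are the variational principle of \cite{kst}
and Baire's theorem. Their hypotheses pass from $\cN$ to $V[G]$: completeness by
Theorem \ref{t3}, lower semicontinuity as in the proof of Theorem \ref{t2},
{\bf iii)}, and the others because they quantify only over $X$ and the rationals.
For the same reason, their conclusions pass back to $\cN$.
\end{proof}

Blair \cite{blair} proved that Baire's theorem for all complete metric spaces
implies DC. In $\cN$ the statement $\DC(M)$ fails, as the strict order (d03) shows.
So neither Baire's theorem nor EVP, assumed on all sets of finite arity over $M$,
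yields $\DC(M)$ in ZF+$\AC_\om$. By Proposition \ref{p1}, the almost metric
principle on $M\times\om$ does.

\end{document}
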